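\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage{parskip}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\title{Thresholds and Discontinuities in the Optimal Investment Policies of Defenders in Cybersecurity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The return on an investment in cybersecurity depends on how the adversary responds to it. For a Stackelberg model with linear costs, risk-neutral players and a class of log-convex, factored breach probability functions, Ebel and Mitra narrowed the Defender's optimal decision to at most two of three types: ``all in'', ``some'' and ``none''. We determine the decision under weaker hypotheses and in a larger model. Smoothness and effort complementarity alone imply that ``all in'' is optimal exactly up to a single threshold in the initial vulnerability. If the curvature of the breach probability function crosses an explicit critical curve at most once, from below, then beyond the threshold the decision is unique, continuous, and given by a sign test. In the original model with the factored form, this crossing condition is also necessary for such continuity to hold at all parameter values, and log convexity alone permits any number of jumps. For the two Gordon-Loeb classes, the bound of one jump survives constant absolute risk aversion of the Defender, a fixed cost of attack, and every concave power cost of attack. For each strictly convex power cost with a positive fixed cost, the sharp bound over these classes for a risk-neutral Defender is two. In the original model we also list the patterns that the optimal policy takes for these classes.
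\end{abstract}

\section{Introduction}

An organization that hardens its systems changes the incentives of those who attack them. A moderate investment may only provoke more attempts, while a large one may end the attacks. The organization therefore needs to know when deterrence is worth its price, what to do when it is not, and where a small error in estimating its own vulnerability would change the right budget abruptly.

Gordon and Loeb \cite{GL} studied a Defender that faces a passive threat. Ebel and Mitra \cite{EM} added an Attacker, which observes the Defender's investment and then chooses how many attempts to make. The Defender's problem becomes nonconvex. Their main result \cite[Prop.~5.5]{EM} divides the values of the initial vulnerability $v$ into three Decision Intervals, where the optimal decision is respectively ``all in'' (deter the Attacker), ``all in'' or ``none'', and ``all in'' or ``some''. It assumes linear costs, risk neutrality, a factored form for the marginal effort, and a log convexity parameter $\gamma$ in a certain class $\Gamma$. In the last two intervals the choice is left to a comparison of objective values at each $v$, so the result does not bound the number of jumps in the policy. Risk aversion, fixed costs and nonlinear costs are posed there as open directions.

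We strengthen this result in three respects.

\emph{The conclusion.} Our main result, Prop.~\ref{main}, shows under smoothness and effort complementarity that ``all in'' is optimal exactly up to one threshold $v_D$. If $\gamma$ crosses a critical curve $\gamma_*$ at most once, from below, then for $v>v_D$ the optimal decision is unique and continuous, and one inequality separates ``some'' from ``none''. The policy can then jump only at $v_D$.

\emph{The hypothesis.} The crossing condition requires neither log convexity nor the factored form, and in the original model it is strictly weaker than $\gamma\in\Gamma$. In that model, with the factored form, it is necessary as well as sufficient for excluding other jumps at all parameter values (Prop.~\ref{necessary}). Log convexity alone gives no bound on their number (Prop.~\ref{many}).

\emph{The model.} We let $y$ attempts cost $K+cy^p$ and allow the Defender constant absolute risk aversion. For $p\le1$ we prove that the critical curve is strictly decreasing (Prop.~\ref{curve}). The main result then covers every nondecreasing $\gamma$, including both Gordon-Loeb classes. The restriction on $p$ is sharp. For each $p>1$, with $K>0$ and a risk-neutral Defender, these classes can give two jumps and cannot give three (Prop.~\ref{convex}).

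For the original model we also compute $v_D$ when $\gamma\in\Gamma$ and list the policy patterns for the Gordon-Loeb classes. Finally, we show for that model that if $\gamma\le1$, the better of ``all in'' and ``none'' is within $Lc/(2G)$ of optimal, where $L$ and $G$ are the loss and gain from a breach. The constant $1/2$ is best possible.

\subsection*{Other Related Work}

The model in \cite{EM} adapts one of Danskin \cite{Danskin}. Baryshnikov \cite{Bar} and Lelarge \cite{Lelarge} identified the role of log convexity in the one-sided model. Lelarge also applied the monotone comparative statics of Topkis \cite{Topkis} to the amount invested. Our threshold comes from the same standard argument, applied to the vulnerability that remains after investment.

Zhuang and Bier \cite{ZB} study defense against endogenous attack effort. Payyappalli, Zhuang and Jose \cite{PZJ} examine how risk preferences affect deterrence in a sequential game. Among papers that follow \cite{EM}, Majumdar and Chavan \cite{MC} obtain investment regimes in a model of discovery and repair where the Defender's problem is convex, and Bono \cite{Bono} studies Nash equilibria of a contest that includes a fixed cost for the Attacker. These works concern other models. To our knowledge, \cite{EM} has the strongest earlier results on the problem treated here.

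Section~2 states the assumptions and Sec.~3 the model. Section~4 solves the Attacker's problem. Section~5 solves the Defender's problem and shows that the hypotheses are sharp. Section~6 gives explicit policies, and Sec.~7 concludes. The longer calculations are in the Appendix.

\section{Preliminaries}

\subsection{Basic Variables and Assumptions}

We keep the notation of \cite{EM}. A system has initial vulnerability $v\in(0,1)$. Effort $z$, at unit cost $d$, lowers the vulnerability to $s=S(z,v)$. The inverse of $S(\cdot,v)$ is the effort function, which we write as
\begin{equation}
Z(s,v)=\int_s^v h(t,v)\,dt,\qquad 0<s\le v<1 .
\end{equation}
Our standing assumptions on the marginal effort $h$ are these.
\begin{enumerate}[label=B\arabic*.]
\item $h$ is continuous on $\{0<s\le v<1\}$. For $s<v$ it is positive and continuously differentiable in $s$.
\item $h(s,v)$ is strictly increasing in $v$ (effort complementarity).
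\end{enumerate}
Both hold in \cite{EM}. We say that $h$ has the \emph{factored form} if $h(s,v)=f(v)/g(s)$ with $f,g>0$, and we assume this only where stated.

\subsection{Log Convexity}

The curvature of $S$ is measured by
\begin{equation}
\gamma(s,v)=\frac{S\,S_{zz}}{S_z^2}-1=-1-\frac{s\,h_s(s,v)}{h(s,v)} .
\end{equation}
Thus $S$ is log-convex in $z$ when $\gamma\ge0$. In the factored form $\gamma=sg'/g-1$ depends only on $s$. We write $\gamma\in\Gamma$ for the hypothesis of \cite{EM}: the form is factored, $\gamma$ is differentiable and nonnegative, and $\gamma'\ge0$ wherever $\gamma\le1$.

\subsubsection*{Examples}
\begin{enumerate}
\item GL Class I: $S=v/(\alpha z+1)^\beta$ with $\alpha,\beta>0$. Here $f=v^{1/\beta}$, $g=\alpha\beta s^{1+1/\beta}$ and $\gamma=1/\beta$.
\item GL Class II: $S=v^{\alpha z+1}$ with $\alpha>0$. Here $f=-1/\log v$, $g=\alpha s$ and $\gamma=0$.
\item A nonlinear cost of defense $d\,z^\eta$, $\eta\ge1$, is covered by replacing $Z$ with $Z^\eta$. The new marginal effort $\eta Z^{\eta-1}h$ satisfies B1 and B2, though in general it is not factored. The new curvature is $\gamma+(\eta-1)sh/Z$. It is nondecreasing in $s$ whenever $\gamma$ is, because then
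\[
\frac{Z}{sh}=\int_1^{v/s}\exp\Big\{-\int_1^\theta\frac{1+\gamma(su,v)}{u}\,du\Big\}\,d\theta
\]
decreases in $s$. This is the familiar monotonicity of the hazard rate of a log-concave density \cite{BB}.
\end{enumerate}

\section{Attacker and Defender: Model and Objectives}

\subsection{Model of Attacker}

The Attacker observes $s$ and chooses a real effort $y\ge0$. A breach occurs with probability $T=1-(1-s)^y$ and yields the gain $G$. Abstaining is free, and effort $y>0$ costs
\begin{equation}
K+c\,y^p,\qquad 0\le K<G,\quad c>0,\quad p>0 .
\end{equation}
The Attacker maximizes its expected net gain and abstains when indifferent. When $p>1$ we require $K>0$, since otherwise no investment deters it. We denote the resulting breach probability by $T^*(s)$, and put
\[
\lambda=\lambda(s)=-\log(1-s),\qquad \kappa=c/G .
\]

\subsection{Model of Defender}

A breach costs the Defender $L$. The Defender has constant absolute risk aversion $a\ge0$. It minimizes the certainty equivalent of its total cost $X$, which is $a^{-1}\log E[e^{aX}]$ for $a>0$ and $E[X]$ for $a=0$. Its objective is therefore
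\begin{equation}
\Phi(s,v)=\ell(s)+d\,Z(s,v),\qquad
\ell(s)=\begin{cases}a^{-1}\log\{1+(e^{aL}-1)T^*(s)\},&a>0,\\ L\,T^*(s),&a=0.\end{cases}
\end{equation}
The model of \cite{EM} is the case $p=1$, $K=0$, $a=0$. We call it the \emph{base model}.

\section{Attacker's Problem: Solution and Discussion}

\subsection{Solution}

Define
\begin{equation}\label{sP}
\mu=\inf\Big\{\frac{w^p}{1-K/G-e^{-w}}:\ e^{-w}<1-K/G\Big\},\qquad s_P=1-\exp\{-(\kappa\mu)^{1/p}\}.
\end{equation}
We have $\mu>0$. Indeed, if $K>0$ then $w$ is bounded away from $0$, and if $K=0$ then $p\le1$ and $1-e^{-w}\le\min(1,w)\le w^p$.

\begin{proposition}
If $s\le s_P$, then $T^*(s)=0$. If $s>s_P$, then $T^*(s)=1-e^{-w}$, where $w$ is the unique solution of
\begin{equation}\label{foc}
w^{p-1}e^w=\frac{\lambda^p}{p\kappa},\qquad w>\max(0,1-p).
\end{equation}
On $(s_P,1)$ the functions $T^*$ and $\ell$ are smooth and have positive derivatives.
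\end{proposition}

\textit{Proof:} With $w=\lambda y>0$, the net gain is $G\{1-K/G-e^{-w}-\kappa(w/\lambda)^p\}$. It is positive for some $w$ exactly when $\lambda^p>\kappa\mu$, that is, when $s>s_P$. In that case it has a maximum, since its limits at $0$ and $\infty$ are $-K$ and $-\infty$. Its derivative has the sign of $\lambda^p/(p\kappa)-w^{p-1}e^w$. The function $w^{p-1}e^w$ strictly decreases up to $\max(0,1-p)$ and has positive derivative afterwards. So the only local maximum is given by (\ref{foc}). The last assertion follows from the inverse function theorem. \qed

\subsection{Discussion}\label{disc}

Following \cite{EM}, we call $d\,Z(s_P,v)$ the Price of Deterrence. In the base model $\mu=1$, and we recover their formulas $s_P=1-e^{-\kappa}$ and $T^*=1-\kappa/\lambda$.

An attack that is mounted satisfies $T^*>K/G$ and $w>1-p$. Hence $\ell(s_P+)>0$ if $K>0$ or $p<1$. Also, $K$ affects $s_P$ but does not appear in (\ref{foc}). For $p>1$ we have $s_P\to0$ as $K\to0$, because $w^p/(1-e^{-w})\to0$ as $w\to0$.

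\section{Defender's Problem: Analysis and Solution}

\subsection{Objective and Gradient Functions}

There is no benefit in lowering $s$ below $s_P$. So we take $s_P<v<1$ and minimize $\Phi(\cdot,v)$ on $[s_P,v]$. The minimum $\Phi^*(v)$ is attained, since $\ell$ is lower semicontinuous. A decision $s$ is ``all in'' if $s=s_P$, ``some'' if $s_P<s<v$, and ``none'' if $s=v$. An \emph{optimal policy} is any choice of a minimizer $s^*(v)$ for each $v$.

For $s_P<s\le v$,
\begin{equation}\label{grad}
\Phi_s(s,v)=\ell'(s)\{1-\Delta(s,v)\},\qquad \Delta(s,v)=\frac{d\,h(s,v)}{\ell'(s)} .
\end{equation}
The gradient function $\Delta$ is the marginal cost of protection divided by its marginal benefit. For $s<v$,
\begin{equation}\label{elast}
\frac{s\,\Delta_s}{\Delta}=\gamma_*(s)-\gamma(s,v),\qquad\text{where}\quad \gamma_*(s)=-1-\frac{s\,\ell''(s)}{\ell'(s)} .
\end{equation}
We call $\gamma_*$ the \emph{critical curve}. It does not depend on $S$, $v$ or $d$. At a stationary point $\Phi_{ss}=-\ell'\Delta_s$, so
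\begin{equation}\label{excluded}
\text{no } s\in(s_P,v)\text{ with }\gamma(s,v)<\gamma_*(s)\text{ is optimal.}
\end{equation}

In the base model with the factored form, these quantities reduce to those of \cite{EM}:
\begin{equation}
\Delta(s,v)=\frac{f(v)D(s)}{R},\qquad D(s)=\frac{(1-s)\lambda^2}{g(s)},\qquad R=\frac{L/d}{G/c}.
\end{equation}
Their ``Hessian'' $H$ equals $(\gamma_*-\gamma)(1-s)/s$. With $\tau(s)=G/c-1/\lambda(s)$ we have $D\tau'=1/g$, and
\begin{equation}\label{diff}
\Phi(s,v)-\Phi(s_P,v)=d\int_{s_P}^s\{R-f(v)D(t)\}\,\tau'(t)\,dt .
\end{equation}

\subsection{Shape of the Gradient Function}

We call a function on an interval \emph{inverted-U} if it is nondecreasing up to some point and strictly decreasing afterwards. Either part may be empty. By (\ref{elast}), $\Delta(\cdot,v)$ is inverted-U exactly when the following holds.

\textbf{Crossing condition.} There is $\hat s\in[s_P,v]$ such that $\gamma(\cdot,v)\le\gamma_*$ on $(s_P,\hat s)$ and $\gamma(\cdot,v)\ge\gamma_*$ on $(\hat s,v)$, and the two functions coincide on no subinterval of $(\hat s,v)$.

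In the base model $\ell'=L\kappa/\{(1-s)\lambda^2\}$, and the critical curve is free of parameters:
\begin{equation}\label{base}
\gamma_*(s)=(e^\lambda-1)\Big(\frac2\lambda-1\Big)-1=1-\sum_{k\ge2}\frac{k-1}{(k+1)!}\,\lambda^k .
\end{equation}
Since $\lambda(s)$ is increasing and convex, this function is strictly concave on $(0,1)$ and falls from $1$ to $-\infty$ with negative derivative. Its zero is $\hat s_\xi\approx0.797$, the peak of the function $\xi(s)=(1-s)\lambda^2/s$ of \cite{EM}, because $s\xi'/\xi=\gamma_*$.

The next result carries the monotonicity over to the larger model.

\begin{proposition}\label{curve}
If $0<p\le1$, then $\gamma_*'<0$ on $(s_P,1)$ for all $K\in[0,G)$ and $a\ge0$.
\end{proposition}

Appendix A.1 contains the proof.

\begin{proposition}\label{suff}
The crossing condition holds at $v$ in each of the following cases:
\begin{enumerate}
\item $p\le1$ and $\gamma(\cdot,v)$ is nondecreasing, with $K$ and $a$ arbitrary;
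\item the base model, with $\gamma\in\Gamma$;
\item the base model, with $\gamma(\cdot,v)$ convex and $\gamma(0+,v)\le1$.
\end{enumerate}
\end{proposition}

\textit{Proof:} It suffices to show that once $\gamma-\gamma_*$ is nonnegative, it is positive at all larger $s$. In case (i) it is strictly increasing. In case (ii), at any zero we have $\gamma=\gamma_*<1$, and hence $\gamma'\ge0>\gamma_*'$. So every zero is a strict crossing from below, and there can be no return to zero. In case (iii) the difference is strictly convex, with a nonpositive limit at $0$. \qed

For instance, $\gamma(s)=1-s$ satisfies (iii) and is not in $\Gamma$. Case (i) includes both GL classes with any cost of defense $d\,z^\eta$, $\eta\ge1$.

\subsection{Solution to the Defender's Problem}

\begin{proposition}[Main result]\label{main}
Assume B1 and B2, and let $p$, $K$, $a$ be as in Sec.~3.
\begin{enumerate}
\item Every optimal policy $s^*$ is nondecreasing. It is continuous at $v$ if and only if the optimal decision at $v$ is unique.
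\item There is a threshold $v_D\in[s_P,1]$ such that ``all in'' is the only optimal decision for $v<v_D$ and is not optimal for $v>v_D$. If $s_P<v_D<1$, it is optimal at $v_D$.
\item Suppose that $v>v_D$ and the crossing condition holds at $v$. Then the optimal decision is unique. It is ``none'' if $\Delta(v,v)\ge1$. Otherwise it is ``some'', and equals the largest root of $\Delta(s,v)=1$ in $(s_P,v)$.
\item If $K>0$ or $p<1$, then $v_D>s_P$, and every optimal policy jumps at $v_D$ unless $v_D=1$.
\end{enumerate}
In particular, if the crossing condition holds at every $v$, then $s^*(v)$ and the effort $Z(s^*(v),v)$ are continuous except possibly at $v_D$.
\end{proposition}

\textit{Proof:} (i) We use the interchange argument of \cite{Topkis}. Let $s$ be optimal at $v$ and $s'$ at $v'>v$, and suppose $s'<s$. Then both decisions are feasible in both problems, so
\[
d\int_{s'}^s h(t,v')\,dt\ \le\ \ell(s)-\ell(s')\ \le\ d\int_{s'}^s h(t,v)\,dt .
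\]
This contradicts B2. Hence $s\le s'$.

Next, limits of optimal decisions are optimal. Let $s_n$ be optimal at $v_n$, with $s_n\to s$ and $v_n\to v\in(s_P,1)$. For any $t\in[s_P,v]$,
\[
\Phi(s,v)\le\liminf\Phi(s_n,v_n)\le\lim\Phi(\min(t,v_n),v_n)=\Phi(t,v).
\]
Thus uniqueness at $v$ implies continuity at $v$. Conversely, if $s<s'$ are both optimal at $v$, the first paragraph gives $s^*(v-)\le s<s'\le s^*(v+)$.

(ii) Let $v_D$ be the supremum of the $v$ at which $s_P$ is optimal, with $v_D=s_P$ if there are none. If $v<v_D$, then $s_P$ is optimal at some $v'>v$, so every optimal decision at $v$ is at most $s_P$. Optimality at $v_D$ follows by taking a limit.

(iii) Let $J=\{s\in(s_P,v]:\Delta(s,v)>1\}$. If $J$ were empty, $\Phi(\cdot,v)$ would be nondecreasing on $[s_P,v]$ and ``all in'' would be optimal. So $J$ is nonempty, and it is an interval because $\Delta(\cdot,v)$ is inverted-U. Let its endpoints be $j<\sigma$.

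On $[s_P,j]$ the objective is nondecreasing. No point there is optimal, since $s_P$ is not. On $(j,\sigma]$ the objective strictly decreases. If $\sigma=v$, then $\Delta(v,v)\ge1$ and $v$ is the only minimizer. If $\sigma<v$, then $\Delta(\sigma,v)=1$ and $\sigma$ lies in the strictly decreasing part of $\Delta(\cdot,v)$. Hence $\Delta<1$ on $(\sigma,v]$. In this case $\Delta(v,v)<1$, and $\sigma$ is both the largest root and the only minimizer.

(iv) An optimal $s>s_P$ satisfies $d\int_{s_P}^s h(t,v)\,dt\ge\ell(s)\ge\ell(s_P+)>0$. For any $\bar v<1$, $h$ is bounded on $\{s_P\le t\le v\le\bar v\}$. So there is $\delta>0$ such that no decision in $(s_P,s_P+\delta)$ is optimal at any $v\le\bar v$. Both assertions follow. \qed

\subsection{Necessity of the Crossing Condition}

In the setting of \cite{EM}, the hypothesis cannot be weakened further.

\begin{proposition}\label{necessary}
Consider the base model with a given factored form. The following are equivalent:
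\begin{enumerate}
\item $D$ is inverted-U on $(0,1)$, that is, $\gamma$ and the curve (\ref{base}) satisfy the crossing condition on $(0,1)$;
\item for all $L,d,G,c>0$, the optimal decision is unique at every $v\ne v_D$;
\item for all $L,d,G,c>0$, every optimal policy is continuous at every $v\ne v_D$.
\end{enumerate}
\end{proposition}

\textit{Proof:} By Prop.~\ref{main}, (i) implies (ii), and (ii) is equivalent to (iii).

Suppose (i) fails. Then there are $t_1<t_2<t_3$ with $D(t_1)>D(t_2)$ and $D(t_3)\ge D(t_2)$. For otherwise the set of points at which $D$ is below one of its earlier values would be a final segment of $(0,1)$, with $D$ strictly decreasing on it and nondecreasing before it. We may take $t_2$ to be the smallest minimizer of $D$ on $[t_1,t_3]$.

Choose $G/c$ so that $s_P=t_1$, and put
\[
\Psi_\rho(s)=\int_{t_1}^s\{\rho-D(t)\}\,\tau'(t)\,dt .
\]
Given $\rho>0$ and $v_0>t_1$, we can choose $L/d$ so that $R=\rho f(v_0)$. By (\ref{diff}), the optimal decisions at $v_0$ are then the minimizers of $\Psi_\rho$ on $[t_1,v_0]$. We find $\rho$ and $v_0$ for which there are at least two minimizers and $t_1$ is not one of them. Then $v_0\neq v_D$ by Prop.~\ref{main}(ii), so statement (ii) above fails.

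Let $\rho_0=D(t_2)$. The function $\Psi_{\rho_0}$ strictly decreases on $[t_1,t_2]$ and is nonincreasing on $[t_2,t_3]$. If it is constant on $[t_2,t_3]$, take $\rho=\rho_0$ and $v_0=t_3$. Otherwise, by continuity, for $\rho$ slightly larger than $\rho_0$,
\[
\Psi_\rho(t_1)>\Psi_{\min}>\Psi_\rho(t_3),\qquad\text{where }\ \Psi_{\min}=\min_{[t_1,t_2]}\Psi_\rho .
\]
Moreover $\Psi_\rho(t_2)>\Psi_{\min}$, since $\Psi_\rho'(t_2)>0$. Let $v_0$ be the first point after $t_2$ at which $\Psi_\rho=\Psi_{\min}$. The minimum on $[t_1,v_0]$ is attained at $v_0$ and at a point of $(t_1,t_2)$, and not at $t_1$. \qed

\begin{proposition}\label{many}
For every $n$, the base model has an instance with a smooth factored form and $0\le\gamma\le1$ in which every optimal policy has at least $n$ jumps in $(v_D,1)$.
\end{proposition}

The construction, a small perturbation of a GL Class I function, is in Appendix A.2.

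\subsection{Convex Costs of Attack}

For the GL classes and $p\le1$, Props.~\ref{suff} and \ref{main} allow at most one jump. For $p>1$ the critical curve can rise before it falls, and a second jump becomes possible.

\begin{proposition}\label{convex}
Let $p>1$ and $a=0$, and let $S$ belong to GL Class I or II.
\begin{enumerate}
\item For all $L,d,G,c>0$ and $0<K<G$, every optimal policy has at most two jumps.
\item If $\gamma<p$, and in particular if $\gamma\le1$, there are parameter values for which every optimal policy has exactly two jumps.
\end{enumerate}
\end{proposition}

See Appendix A.3 for the proof.

\section{Defender's Optimal Investment Policy}

This section concerns the base model, where the threshold and the policy can be written down.

\subsection{The Threshold Equation}

Let $\gamma\in\Gamma$. By the proof of Prop.~\ref{suff}, $D$ strictly increases up to some $\hat s\in[0,1)$ and then strictly decreases. Since $g$ is increasing, $D(1-)=0$. Consider the running average of $D$,
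\begin{equation}
\bar D(s)=\frac1{\tau(s)}\int_{s_P}^s\frac{dt}{g(t)},\qquad \bar D(s_P)=D(s_P).
\end{equation}
The derivative $\bar D'$ has the sign of $W=\tau\,(D-\bar D)$. We have $W(s_P)=0$, $W'=\tau D'$ and $W(1-)<0$. If $s_P<\hat s$, it follows that $W$ has exactly one zero $s_T$ in $(s_P,1)$, and $s_T>\hat s$. If $s_P\ge\hat s$, then $W<0$ on $(s_P,1)$, and we set $s_T=s_P$. In both cases $\bar D$ strictly increases up to $s_T$ and strictly decreases afterwards. The point $s_T$ depends only on $g$ and $G/c$.

Define
\begin{equation}
M(v)=f(v)\,\bar D(\min(v,s_T)),\qquad N(v)=f(v)D(v).
\end{equation}
The function $M$ is continuous and strictly increasing, and
\begin{equation}\label{MN}
N\ge M\ \text{ on }[s_P,s_T],\qquad N(s_T)=M(s_T),\qquad N<M\ \text{ on }(s_T,1).
\end{equation}

\begin{proposition}\label{explicit}
In the base model with $\gamma\in\Gamma$:
\begin{enumerate}
\item ``All in'' is optimal if and only if $M(v)\le R$.
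\item If $M(v)>R$, the optimal decision is ``none'' when $N(v)\ge R$ and ``some'' when $N(v)<R$.
\item If $M(s_P)<R<M(1-)$, then $v_D$ is the unique solution of $M(v)=R$, and $s^*(v_D+)=\min(v_D,s_T)$. The policy then jumps if and only if $s_P<\hat s$.
\end{enumerate}
\end{proposition}

\textit{Proof:} By (\ref{diff}), $\Phi(s,v)-\Phi(s_P,v)=d\,\tau(s)\{R-f(v)\bar D(s)\}$. This gives (i) and the equation for $v_D$. It also shows that in (iii) the optimal decisions at $v_D$ are exactly $s_P$ and $\min(v_D,s_T)$. Part (ii) is Prop.~\ref{main}(iii), since $\Delta(v,v)=N(v)/R$.

Now let $v>v_D$. If $v\le s_T$, then $s^*(v)=v$ by (ii) and (\ref{MN}). If $v>s_T$, then $f(v)D(s_T)=M(v)>R$, so $s^*(v)\ge s_T$ by Prop.~\ref{main}(iii). Hence $s^*(v_D+)\ge\min(v_D,s_T)$. This limit is optimal at $v_D$, so equality holds. \qed

The equation $N(v)=R$ is the Fixed Point Equation of \cite{EM}. Its solutions below $v_D$ have no effect on the policy, and at its solutions above $v_D$ the investment is continuous. The jump is located by the equation $M(v)=R$.

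Below, a \emph{pattern} lists the decision types in the order in which they occur as $v$ increases from $s_P$ to $1$. We put $R_0=N(s_P)=M(s_P)$ and $R_1=N(s_T)=M(s_T)$. The finitely many boundary values of $R$ are covered by Prop.~\ref{explicit}.

\subsection{Gordon-Loeb Class I Functions}

Put $R_2=N(\max(s_T,\hat s_\xi))$ and $R_3=D(s_T)$.

\begin{proposition}
In the base model with a GL Class I function, $R_0\le R_1\le R_2<R_3$, and the pattern is as follows.
\begin{center}\upshape
\begin{tabular}{ll}
$R<R_0$ & none, some\\
$R_0<R<R_1$ & all in, none, some\\
$R_1<R<R_2$ & all in, some, none, some\\
$R_2<R<R_3$ & all in, some\\
$R_3<R$ & all in
\end{tabular}
\end{center}
For $R_1<R<R_3$ we have $v_D=(R/R_3)^\beta$. For every $\beta>1$, all five ranges are nonempty for suitable $G/c$.
\end{proposition}

\textit{Proof:} Here $N=\xi/(\alpha\beta)$, which strictly increases up to $\hat s_\xi$ and then strictly decreases to $0$. On $[s_T,1)$ its maximum is $R_2$, while $M(v)=R_3v^{1/\beta}$. With (\ref{MN}), this gives the ordering, the formula for $v_D$ and the last row.

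If $R<R_1$, then $v_D\le s_T$, and $v_D>s_P$ exactly when $R>R_0$. The decision on $(v_D,s_T]$ is ``none''. After $s_T$, the function $N$ crosses the level $R$ once, downwards.

If $R_1<R<R_2$, then $s_T<\hat s_\xi$ and $M(\hat s_\xi)>N(\hat s_\xi)>R$. Hence $s_T<v_D<\hat s_\xi$ and $N(v_D)<R$, so $N$ crosses $R$ twice after $v_D$. If $R_2<R<R_3$, then $N<R$ throughout $(v_D,1)$.

Finally, let $\beta>1$. Then $0<\hat s<\hat s_\xi$, because $\gamma_*(\hat s)=1/\beta$. For $s_P$ slightly below $\hat s$ we have $W(\hat s_\xi)=\int_{s_P}^{\hat s_\xi}\tau D'\,dt<0$. So $s_P<s_T<\hat s_\xi$, and $R_0<R_1<R_2$. \qed

\subsection{Gordon-Loeb Class II Functions}

\begin{proposition}
In the base model with a GL Class II function, the pattern is ``none'' for $R<R_0$, ``all in, none'' for $R_0<R<R_1$, and ``all in, some, none'' for $R>R_1$. In the last case $v_D=\exp\{-D(s_T)/R\}$.
\end{proposition}

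\textit{Proof:} We have $\alpha N(v)=\{\lambda(v)^2/v\}\int_0^1v^u\,du$. Both factors increase, and $N(1-)=\infty$. If $R<R_1$, then $v_D\le s_T$ and $N>R$ on $(v_D,1)$, with $v_D>s_P$ exactly when $R>R_0$. If $R>R_1$, then $v_D\in(s_T,1)$ solves $-D(s_T)/\log v=R$, and $N(v_D)<R$. So $N$ crosses $R$ once after $v_D$. \qed

\subsection{Examples}

We revisit the two examples of \cite[Sec.~6.6]{EM}, with rounded values. The first is of Class II, with $\alpha R=1$ and $G/c=10$. The threshold equation gives $v_D\approx0.80$, in agreement with the transition plotted there.

The second is of Class I, with $\alpha R=0.5$, $\beta=1.1$ and $G/c=20$. Here $s_T\approx0.77$, $\alpha R_0\approx0.04$ and $\alpha R_1\approx0.59$, so the pattern is ``all in, none, some''. The threshold equation is
\[
(v/s_P)^{1/\beta}-1=\alpha R\,\{G/c-1/\lambda(v)\},
\]
and $v_D\approx0.65$. The Fixed Point $v^L\approx0.59$ lies inside the ``all in'' range. At the Fixed Point $v^H\approx0.92$, investment resumes continuously from zero.

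\subsection{The Value of Partial Investment}

By Prop.~\ref{many}, the optimal policy can be complicated even when $\gamma\le1$. In this range, however, little is lost by ignoring ``some'' if an attempt is cheap relative to the gain. The next result needs neither the crossing condition nor the factored form.

\begin{proposition}
In the base model, if $\gamma(\cdot,v)\le1$, then
\begin{equation}\label{gap}
\min\{\Phi(s_P,v),\Phi(v,v)\}-\Phi^*(v)<\frac{Lc}{2G}.
\end{equation}
The constant $1/2$ cannot be lowered, even for GL Class I with $\beta=1$.
\end{proposition}

\textit{Proof:} Let $\psi(s)=1/s-1/\lambda=\frac12+\frac12\{\coth(\lambda/2)-2/\lambda\}$. Then $\frac12<\psi<1$, with $\psi(0+)=\frac12$ and $\psi(1-)=1$. As a function of $z\in[0,Z(s_P,v)]$, the objective is
\[
\big\{L-L\kappa/S+d\,z\big\}+L\kappa\,\psi(S).
\]
Since $(1/S)_{zz}=(1-\gamma)S_z^2/S^3\ge0$, the term in braces is concave and is minimized at an endpoint. Any two values of the last term differ by less than $L\kappa/2$. This proves (\ref{gap}).

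For sharpness, take $S=v/(z+1)$ and $d=L\kappa(1+s_P)/v$. Up to an additive constant, $\Phi/(L\kappa)=s_P/s+\psi(s)$. This exceeds $\psi(v)$ at both endpoints. Its value at $s=\sqrt{s_P}$ tends to $1/2$ as $\kappa\to0$. Now let $v\to1$. \qed

\section{Conclusions}

Under effort complementarity, deterrence is optimal on a single interval of initial vulnerabilities. Under the crossing condition, the end of that interval is the only place where the optimal investment can jump. For the Gordon-Loeb classes this structure persists with constant absolute risk aversion, fixed costs of attack and concave power costs of attack, and it can fail for every strictly convex power cost.

Several questions remain. We have proved necessity of the crossing condition only for the base model with the factored form, and the bound of two jumps only for a risk-neutral Defender and the Gordon-Loeb classes. Utilities other than the exponential destroy the additive form of $\Phi$ and call for another argument. It would also be useful to know the shape of the critical curve when the Defender is uncertain about $G/c$.

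\section*{Appendix}

\subsection*{A.1}

\textit{Proof of Prop.~\ref{curve}:} We first derive formulas valid for every $p>0$. A dot denotes the operator $\lambda\,\partial/\partial\lambda$, and we write $T$ for $T^*$. Put $m=-\ddot\ell/\dot\ell$. Since $\lambda'(s)=e^\lambda$, we have $\ell'(s)=\dot\ell\,e^\lambda/\lambda$, and (\ref{elast}) gives
\begin{equation}\tag{A1.1}\label{A11}
1+\gamma_*=(e^\lambda-1)\Big(\frac{1+m}{\lambda}-1\Big).
\end{equation}
Let $q=1-p$ and $x=w-q>0$. By (\ref{foc}), $\dot w=pw/x$ and $\dot T=pwe^{-w}/x$. Therefore
\begin{equation}\tag{A1.2}\label{A12}
-\frac{\ddot T}{\dot T}=\dot w\Big(1+\frac1x-\frac1w\Big)=p+u,\qquad
u=\frac{pq(x+1)}{x^2},\qquad \dot u=-\frac{p^2q\,w(x+2)}{x^4}.
\end{equation}
Let $b=e^{aL}-1$ and $r=b\dot T/(1+bT)\ge0$. For every $a\ge0$, $\dot\ell$ is a constant multiple of $\dot T/(1+bT)$. Hence
\[
m=p+u+r,\qquad \dot r=-(p+u)r-r^2 .
\]

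Now assume $p\le1$, so that $0\le q<1$. Then $u\ge0$ and $w=x+q\ge q(x+1)$, which gives $-\dot u\ge u^2$. Consequently
\begin{equation}\tag{A1.3}\label{A13}
-\dot m\ge u^2+ur+r^2\ge\tfrac14(u+r)^2,\qquad m-1\le u+r .
\end{equation}
Put $\theta=\lambda/s-1>0$. Differentiating (\ref{A11}),
\begin{align*}
\frac{\lambda}{e^\lambda-1}\,\dot\gamma_*
&=\dot m+\frac\lambda s(1+m-\lambda)-(1+m)\\
&=\big\{\dot m+\theta(m-1)-\theta^2\big\}-\Big\{1-\frac{(1-s)\lambda^2}{s^2}\Big\}.
\end{align*}
By (\ref{A13}), the first expression in braces is at most $-\{\theta-(u+r)/2\}^2\le0$. The second is positive, because
\[
\frac{(1-s)\lambda^2}{s^2}=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2<1,
\]
an inequality also used in \cite[(A1.2)]{EM}. Thus $\dot\gamma_*<0$. \qed

\subsection*{A.2}

\textit{Proof of Prop.~\ref{many}:} Start from $f(v)=v$ and $g_0(s)=s^2$. Here $\gamma\equiv1$, so the corresponding function $D_0$ strictly decreases to $0$. Choose parameters with $s_P=1/4$ and $R=D_0(1/4)/2$. For $v>1/2$, let $\sigma(v)$ solve $vD_0(\sigma)=R$. It is strictly increasing and tends to $1/4$ as $v\downarrow1/2$. Choose $1/2<v_0<\dots<v_n<1$ with $\sigma(v_n)<1/2$. By (\ref{grad}), $\sigma(v_i)$ is the unique optimal decision at $v_i$. Fix $t_i\in(\sigma(v_{i-1}),\sigma(v_i))$ for $1\le i\le n$.

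Let $\gamma_\epsilon$ be a smooth function with values in $[0,1]$ that vanishes at each $t_i$ and equals $1$ outside the $\epsilon$-neighborhoods of these points. It is the curvature of the factored form with the same $f$ and
\[
g_\epsilon(s)=s^2\exp\Big\{-\int_0^s\frac{1-\gamma_\epsilon(t)}t\,dt\Big\}.
\]
As $\epsilon\to0$, $g_\epsilon/g_0\to1$ uniformly. So the objective at $v_i$ converges uniformly on $[s_P,v_i]$, and its minimizers converge to $\sigma(v_i)$. Fix $\epsilon$ so small that ``all in'' is not optimal at $v_0$ and, for each $i$, all minimizers at $v_{i-1}$ are below $t_i$ and all those at $v_i$ are above $t_i$.

Limits of optimal decisions are optimal, so every optimal policy takes values on both sides of $t_i$ within $(v_{i-1},v_i)$. It never takes the value $t_i$ there, by (\ref{excluded}), since $\gamma_\epsilon(t_i)=0<\gamma_*(t_i)$. Hence it jumps in each of these $n$ disjoint intervals. \qed

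\subsection*{A.3}

\textit{Proof of Prop.~\ref{convex}:} Here $\gamma\ge0$ is constant, $q<0$ and $m=p+u$. Equation (\ref{foc}) defines $w$ for all $\lambda>0$, and we use (\ref{A11}) and (\ref{A12}) on this whole range.

(i) By (\ref{A11}), $\gamma_*-\gamma$ has the sign of $1+m-Q$, where
\[
Q(\lambda)=\lambda+(1+\gamma)\frac{\lambda}{e^\lambda-1}\ \ge\ \frac\lambda s\ >\ 1 .
\]
The function $Q$ is convex, since $\lambda/(e^\lambda-1)=y\coth y-y$ with $y=\lambda/2$, and $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$.

By (\ref{A12}), $m_\lambda=p^2|q|\,w(x+2)/(\lambda x^4)>0$, so $\{\lambda:m>0\}$ is a half-line. On it, the first formula in (\ref{A12}) gives $(1-w)x<w$. Therefore
\[
\frac{\lambda\,m_{\lambda\lambda}}{m_\lambda}
=\frac{pw}{x}\Big(\frac1w+\frac1{x+2}-\frac4x\Big)-1
<\frac{(1-w)x-3pw}{x^2}<0 .
\]
So $1+m-Q$ is strictly concave in $\lambda$ on this half-line and negative off it. Hence there are $s_P\le s_a\le s_b\le1$, independent of $v$, such that on $(s_P,1)$ the difference $\gamma_*-\gamma$ is positive in $(s_a,s_b)$ and negative outside $[s_a,s_b]$. Thus $\Delta(\cdot,v)$ strictly decreases up to $s_a$, strictly increases up to $s_b$, and strictly decreases afterwards.

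Suppose that a policy jumps at $v>v_D$. Then there are two optimal decisions $s_P<s<s'\le v$. The first-order conditions give $\Delta(s,v)=1\le\Delta(s',v)$, and Rolle's theorem gives $\Delta(t,v)=1$ for some $t\in(s,s')$. By the shape of $\Delta$, this is impossible if $s'\le s_a$ or $s\ge s_a$. So $s<s_a<s'$. Since optimal policies are nondecreasing, at most one $v$ has optimal decisions on both sides of $s_a$. The only other possible jump is at $v_D$.

(ii) Fix $L$ and $G$. Since $\gamma<p$, we can choose $t\in(0,1)$ so small that
\[
(e^\lambda-1)\Big(\frac{1+p}{\lambda}-1\Big)>1+\gamma\qquad\text{at }\lambda=\lambda(t).
\]
As $c\to0$ with $t$ fixed, $w\to\infty$ and $m\to p$. So we can fix $c$ with $\gamma_*(t)>\gamma$. Fix also $v_0\in(t,1)$.

Let $\Phi_0(s)=L(1-e^{-w})+d\,Z(s,v_0)$ on $(0,v_0]$. Its first term is bounded and strictly increasing, and $Z(s,v_0)\to\infty$ as $s\to0$. Thus minimizers exist, and they stay in a compact subset of $(0,v_0]$ as $d$ ranges over a compact subset of $(0,\infty)$.

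Consider the set of $d$ for which some minimizer is at most $t$, and the set for which some minimizer is at least $t$. Both are closed in $(0,\infty)$, and together they cover it. The first contains all small $d$ and the second all large $d$. By connectedness, some $d$ belongs to both. As in (\ref{excluded}), $t$ itself is not a minimizer. So for this $d$ there are two minimizers $s<t<s'$.

By Sec.~\ref{disc}, we can now choose $K>0$ so small that $s_P<s$ and $d\,Z(s_P,v_0)>\Phi_0(s)$. Since $\Phi(\cdot,v_0)=\Phi_0$ on $(s_P,v_0]$, both $s$ and $s'$ are optimal at $v_0$, and ``all in'' is not. By Prop.~\ref{main}, $s_P<v_D<v_0$, and every optimal policy jumps at both $v_D$ and $v_0$. \qed

\end{document}
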